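# Tight Query Bounds for the Semi-stochastic Ski-rental Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the semi-stochastic ski-rental problem of Mądry and Panigrahi, a deterministic algorithm asks for some quantiles of an unknown input distribution and then decides when to buy. They showed that an expected competitive ratio of $\frac{e}{e-1}+\varepsilon$ requires $\Omega(1/\varepsilon)$ queries and can be achieved with $O(\varepsilon^{-3/2})$. We close this gap: the answer is $\Theta(1/\varepsilon)$. For non-adaptive queries we solve the problem exactly. For every budget $q$, the optimal ratio is $1+1/\big((1+\frac1{q+1})^{q+1}-1\big)$, so about $0.4603/\varepsilon$ queries are necessary and sufficient. Adaptive queries save a constant factor and no more: for small $\varepsilon$, the optimal budget lies between $0.26/\varepsilon$ and $0.40/\varepsilon$. Finally, $O(1/\varepsilon)$ queries asked in two rounds suffice to come within $\varepsilon$ of the best strategy for the actual distribution.

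**Keywords and phrases** online optimization, ski rental, quantile queries, adaptivity

## 1 Introduction

An online algorithm knows nothing about its future input, whereas a stochastic algorithm knows the distribution from which the input is drawn. In practice, knowledge of the distribution is acquired piece by piece and at a cost. Mądry and Panigrahi [12] introduced the *semi-stochastic* model to measure how much of this knowledge an algorithm needs. The model has two stages. In the first, the algorithm puts a limited number of queries about the distribution to an adversary. In the second, it faces an input drawn from some distribution consistent with the answers.

Their test case was the ski-rental problem, for which they left a polynomial gap between the upper and lower bounds on the number of queries. In this paper we close that gap. For algorithms that fix their queries in advance, we determine the entire trade-off between information and performance.

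### 1.1 The ski-rental problem with quantile queries

We use the setting of [12]. Skis cost $1$ to buy and $1$ per unit of time to rent. The duration of skiing $X$ has a density on $(0,\infty)$ and distribution function $F$. For $k\in[0,\infty]$, the strategy $S(k)$ rents until time $k$ and then buys. Its ratio to the offline optimum on input $x$, and its expected competitive ratio, are
$$
R_k(x)=\begin{cases}\max\{x,1\}&\text{if }x\le k,\\[2pt] \dfrac{1+k}{\min\{x,1\}}&\text{if }x>k,\end{cases}
\qquad\qquad r(k)=\mathbb E[R_k(X)].
$$

A *query* is a level $u\in(0,1)$, and the adversary answers it with any $y$ such that $F(y)=u$. After at most $q$ queries the algorithm outputs $k$. Its *competitive ratio* is the supremum of $r(k)$ over all distributions and all truthful answers. All our algorithms and lower bounds are for deterministic algorithms. An algorithm is *non-adaptive* if its levels are fixed in advance. It uses *two rounds* if it asks one batch of queries and then a second batch that depends on the answers to the first.

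Throughout the paper,
$$
c=\frac e{e-1},\qquad \gamma=\frac{e}{2(e-1)^2}=0.4603\ldots,\qquad 
\rho_q=1+\frac1{\left(1+\frac1{q+1}\right)^{q+1}-1}.
$$
Thus $\rho_0=2$, $\rho_1=9/5$, $\rho_2=64/37$, and $\rho_q\to c$. Theorems 1 and 2 of [12] state that ratio $c+\varepsilon$ requires $\Omega(1/\varepsilon)$ queries and is achieved with $O(\varepsilon^{-3/2})$. We prove the following.

▶ **Theorem 1** (Lower Bound).

- (a) *For every $q\ge0$, every non-adaptive algorithm with $q$ queries has competitive ratio at least $\rho_q$.*
- (b) *For all sufficiently large $q$, every algorithm with $q$ adaptive queries has competitive ratio at least $c+0.58\,\gamma/q$.*

▶ **Theorem 2** (Upper Bound).

- (a) *For every $q\ge 0$, there is a non-adaptive algorithm with $q$ queries and competitive ratio $\rho_q$. Moreover,*
$$c+\frac{\gamma}{q+2}<\rho_q<c+\frac{\gamma}{q+1}.$$
- (b) *For all sufficiently large $q$, there is a two-round algorithm with $q$ queries and competitive ratio at most $c+0.86\,\gamma/q$.*

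Hence, for every $\varepsilon>0$, the least non-adaptive budget that achieves ratio $c+\varepsilon$ is either $\lfloor\gamma/\varepsilon\rfloor$ or $\lfloor\gamma/\varepsilon\rfloor-1$. For small $\varepsilon$, the least adaptive budget lies between $0.26/\varepsilon$ and $0.40/\varepsilon$. In particular, adaptivity strictly improves the leading constant. We do not determine the exact adaptive constant.

The benchmark $c$ is the value of the worst distribution, and most distributions admit better strategies. Our last result shows that the same order of queries suffices to compete with the best strategy for the distribution at hand.

▶ **Theorem 3** (Upper Bound for Each Distribution). *For every integer $n\ge2$, there is a two-round algorithm with at most $4n$ queries whose output $\hat k$ satisfies, for every distribution,*
$$r(\hat k)\le \inf_{k}r(k)+\frac{75}{n}.$$

Since $\inf_k r(k)\le c$ by Theorem 2(a), Theorem 1(b) shows that this budget is optimal up to a constant factor. All three algorithms run in polynomial time, counting arithmetic operations and square roots at unit cost.

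### 1.2 Our Techniques

The algorithm of [12] asks for equally spaced levels. We space the *buying times* equally instead, and pair each buying time $x_j$ with a level $u_j$. The algorithm scans these pairs from the latest time downwards. If the $u_j$-quantile is at most $x_j$, it buys at $x_j$. Otherwise it has learned that the upper part of the distribution is cheap for all earlier buying times. The levels are chosen so that every stopping point guarantees the same ratio.

For the matching lower bound, the adversary runs this recursion on whatever levels the algorithm has chosen. The inequality of arithmetic and geometric means then shows that equal spacing is best.

Two rounds do better because a coarse scan suffices to tell whether the late buying times need a fine scan. If they do not, the remaining queries can be spent on the early buying times.

The adaptive lower bound follows the plan of [12]: answer according to a perturbation of the classical hard distribution, and afterwards push the mass between consecutive answers to the left. We choose the perturbation so that all buying times become equally bad. This raises the constant from about $0.003$ in [12] to more than $0.26$.

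For Theorem 3, the difficulty is that a little mass just after an early buying time is very expensive. We show that the optimality of a buying time limits how fast mass can accumulate after it. The first round therefore identifies a single narrow range of levels around which the second round must be especially fine.

### 1.3 Related Work

The optimal ratio for ski rental is $2$ for deterministic algorithms [8] and $c$ for randomized algorithms [9]. The idea of equalizing the ratio over all buying times comes from the analysis of the randomized case. Our levels are a discrete form of it. Expressions of the same form as $\rho_q$ occur for randomized ski rental in discrete time (see [6]) and for multislope ski rental [10]. Fujiwara and Iwama [7] studied the expected ratio under a known input distribution. To our knowledge, the bounds of [12] were the best known for quantile queries.

Other forms of partial knowledge have been studied more recently. These include samples [1, 5], distributions known up to some distance [2], distributional predictions of unknown quality [4], and predictions with quantified uncertainty [13]. Our proof of Theorem 3 uses two ideas that appear in earlier work. Very early buying times can be postponed at small cost [12, 2], and a late buying time can be optimal only if the tail decays geometrically before it [4]. Quantile queries have also been used for auctions [3] and prophet inequalities [11].

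### 1.4 Roadmap

Section 2 proves the lower bounds (Theorem 1). Section 3 gives the algorithms (Theorems 2 and 3). Section 4 lists open questions.

## 2 Lower Bounds on the Competitive Ratio of Semi-stochastic Algorithms

Both this section and the next use the non-increasing function
$$T(k)=\mathbb E\left[\frac{\mathbf 1\{X>k\}}{\min\{X,1\}}\right].$$

▶ **Fact 1.** For every $k$, we have $r(k)=T(k)+\int_0^kT(t)\,dt$. For $k\le1$, we also have $r(k)=F(k)+(1+k)T(k)$.

**Proof.** The cost of $S(k)$ is $\mathbf 1\{X>k\}+\int_0^k\mathbf 1\{X>t\}\,dt$. Divide by $\min\{X,1\}$ and take expectations. The second formula is the definition of $r(k)$ for $k\le 1$. ◀

We also note that $R_k\ge1$ everywhere, and that $R_k(x)\ge2$ whenever $k\ge1$ and $x\ge2$.

### 2.1 Non-adaptive queries

**Proof of Theorem 1(a).** Adding queries if necessary, let the levels be $v_1<\dots<v_q$. Put $v_0=0$, $v_{q+1}=1$ and $\Delta_i=v_{i+1}-v_i$. We call the probability mass between levels $v_i$ and $v_{i+1}$ *block $i$*. Fix any $\rho$ with $1<\rho<\rho_q$. It suffices to force a ratio of at least $\rho$.

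*The recursion.* Let $m$ be the largest index with $v_m<2-\rho$. It exists because $\rho<2$. Set $y_{m+1}=1$ and $\tau_{m+1}=1-v_{m+1}$. Then $\tau_{m+1}\le\rho-1$, and $\tau_{m+1}=0$ if $m=q$. For $i=m,m-1,\dots,0$, consider
$$g_i(k)=v_i+(1+k)\left(\frac{\Delta_i}{k}+\tau_{i+1}\right),\qquad 0<k\le y_{i+1}.$$
If $g_i>\rho$ on this whole interval, we *stop at $i$*. Otherwise, let $y_i$ be the largest solution of $g_i(k)=\rho$ in the interval, and put $\tau_i=\tau_{i+1}+\Delta_i/y_i$. Then
$$v_i+(1+y_i)\tau_i=\rho. \tag{1}$$
We have $g_m(1)=2-v_m>\rho$. For $i<m$, equation (1) for $i+1$ gives $g_i(y_{i+1})=\rho+\Delta_i/y_{i+1}>\rho$. So whenever we do not stop at $i$, the point $y_i$ exists, $y_i<y_{i+1}$, and $g_i\ge\rho$ on $[y_i,y_{i+1}]$.

*The recursion stops.* Suppose not, so that $0<y_0<\dots<y_m<1$ are all defined. For $i<m$, compare (1) for $i$ and $i+1$ and substitute $\Delta_i=y_i(\tau_i-\tau_{i+1})$. This gives
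$$\tau_i=(1+y_{i+1}-y_i)\,\tau_{i+1}.$$
For $i=m$, the same substitution in (1) gives $\tau_m=\rho-1+(1-y_m)\tau_{m+1}$. Thus $\tau_m=\rho-1$ if $m=q$, and $\tau_m\le(\rho-1)\big(1+(1-y_m)\big)$ if $m<q$. Finally, (1) for $i=0$ reads $\rho=(1+y_0)\tau_0$.

Multiplying these relations bounds $\rho/(\rho-1)$ by a product of at most $q+1$ factors $1+d$, where the numbers $d$ are nonnegative and sum to at most $1$. By the AM–GM inequality,
$$\frac{\rho}{\rho-1}\le\left(1+\frac1{q+1}\right)^{q+1}=\frac{\rho_q}{\rho_q-1}.$$
This contradicts $\rho<\rho_q$.

*The answers.* Let the recursion stop at $s$. Choose $\eta>0$ with $2\eta<y_{s+1}$ and $\Delta_s/(2\eta)\ge\rho$, and put $y_s=\eta$. The adversary spreads the blocks below $s$ uniformly over $(0,\eta)$ and the blocks above $m$ uniformly over $(3,4)$, and it answers their levels accordingly. In particular, the answer to $v_{m+1}$ is $3$ if $m<q$. For $s\le i\le m$ and $i\ge1$, it answers $v_i$ with $y_i$.

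These answers are truthful provided that block $i$ lies in $(y_i,y_{i+1})$ for $s\le i<m$, and block $m$ lies in $(y_m,3)$. Now let the algorithm output $k$.

- If $k<\eta$, place block $s$ in $(\eta,2\eta)$. Then $r(k)\ge\Delta_s/(2\eta)\ge\rho$.
- If $k\ge1$, place block $m$ in $(2,3)$. Then $r(k)\ge v_m+2(1-v_m)>\rho$.
- Otherwise, $y_i\le k<y_{i+1}$ for some $s\le i\le m$. Place block $i$ in a short interval just to the right of $k$. Place every other block $j\in\{s,\dots,m\}$ in a short interval just to the right of $y_j$. As these intervals shrink, $r(k)$ tends to $g_i(k)\ge\rho$. ◀

### 2.2 Adaptive queries

Define
$$w(x)=(xe^x)^{-1/2},\qquad G(k)=\int_k^1w(x)\,dx,\qquad B(k)=\frac c2(1+k)\,G(k)^2 .$$
The function $B$ is continuous on $[0,1]$, and $B(1)=0$. We need two facts.

▶ **Fact 2.** For $0<a\le b\le1$, we have $\displaystyle\int_a^b\frac{x-a}{a}\,e^{-x}dx\ge\frac12\big(G(a)-G(b)\big)^2$.

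**Proof.** Since $w$ is decreasing, the right side equals
$$\int_a^b w(x)\int_a^xw(t)\,dt\,dx\le\int_a^b(x-a)\,w(x)w(a)\,dx.$$
The inequality $w(x)w(a)\le e^{-x}/a$ is equivalent to $ae^{-a}\le xe^{-x}$, which holds for $a\le x\le1$. ◀

▶ **Fact 3.** The constant $C=\displaystyle\int_0^1B(k)\frac{e^k}{e-1}\,dk$ satisfies $C>0.583\,\gamma$.

**Proof.** We integrate by parts using $(ke^k)'=(1+k)e^k$, and then substitute $k=sx$:
$$\frac C\gamma=\int_0^1(1+k)e^kG(k)^2dk=2\int_0^1\!\!\int_0^x\frac{w(x)}{w(k)}\,dk\,dx=\int_0^1\!\!\int_0^1 2x\sqrt s\;e^{-x(1-s)/2}\,ds\,dx .$$
The measure $2x\sqrt s\,ds\,dx$ has total mass $2/3$. After normalization, the mean of $x(1-s)/2$ under it is $2/15$. Jensen's inequality gives $C/\gamma\ge\frac23e^{-2/15}>0.583$. ◀

**Proof of Theorem 1(b).** Fix $\eta\in(0,1)$ and put $n=q+1$. The function $C-B$ has mean zero under the density $e^k/(e-1)$ on $[0,1]$. By the Weierstrass theorem, followed by subtracting a constant, there is a polynomial $P$ with
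$$|P-(C-B)|\le\eta\ \text{ on }[0,1],\qquad\int_0^1e^kP(k)\,dk=0 .$$
Let $\Psi(k)=\int_0^ke^{t-k}P(t)\,dt$. Then $\Psi'+\Psi=P$ and $\Psi(0)=\Psi(1)=0$. Define
$$T_n(x)=ce^{-x}+\Psi'(x)/n\qquad(0\le x\le1).$$
For large $n$, we have $T_n(1)>0$ and $-T_n'(x)\ge(1-\eta)ce^{-x}$ on $[0,1]$.

Let $\mathcal D$ have density $-xT_n'(x)$ on $(0,1)$, and mass $T_n(1)$ spread uniformly over $(2,3)$. Integration by parts shows that the total mass is $\int_0^1T_n=1$. The function $T$ of $\mathcal D$ equals $T_n$ on $[0,1]$. By Fact 1, the expected ratio under $\mathcal D$ is
$$r(k)=c+\frac{P(k)}n\ge c+\frac{C-B(k)-\eta}{n}\qquad(0\le k\le1). \tag{2}$$

The adversary answers all queries according to $\mathcal D$. Let $k$ be the output. If $k\ge1$, then $r(k)\ge r(1)\ge c+(C-\eta)/n$.

If $k<1$, the answers cut $(k,1)$ into at most $n$ intervals $(a,b)$. Move the mass of each of them into a short interval just to the right of $a$. All answers remain truthful, so the algorithm still outputs $k$. If $k=0$, the ratio becomes arbitrarily large as the short intervals shrink. Otherwise, the increase in $r(k)$ tends to
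$$
(1+k)\sum_{(a,b)}\int_a^b\left(\frac1a-\frac1x\right)\big(-xT_n'(x)\big)\,dx
\ \ge\ (1-\eta)\frac c2(1+k)\sum_{(a,b)}\big(G(a)-G(b)\big)^2
\ \ge\ (1-\eta)\frac{B(k)}n .
$$
The first inequality uses Fact 2. The second is Cauchy–Schwarz, since the at most $n$ differences sum to $G(k)$.

Together with (2), this shows that the competitive ratio is at least $c+(C-\eta-\eta\max B)/(q+1)$. Taking $\eta$ small and applying Fact 3 proves the theorem. ◀

## 3 Semi-stochastic Algorithms for the Ski-rental Problem

Since $X$ has a density, $F(X)$ is uniform on $[0,1]$. For a level $u\in[0,1]$, let
$$\Theta(u)=\mathbb E\left[\frac{\mathbf 1\{F(X)>u\}}{\min\{X,1\}}\right].$$
Then $\Theta(1)=0$, and $\Theta(F(y))=T(y)$ for every $y$. The level $0$ never needs to be queried, and we take its answer to be $0$.

▶ **Lemma 4.** *Let $0<x\le1$ and $0\le u<u'\le1$, and let $F(y)=u$. Suppose that $\Theta(u')\le t'$, and put $t=t'+(u'-u)/x$.*

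- (i) *If $y>x$, then $\Theta(u)\le t$.*
- (ii) *If $y\le x$ and $F(x)\le u'$, then $r(x)\le u+(1+x)t$.*

**Proof.** In case (i), the mass $u'-u$ between the two levels lies above $x$, so it contributes at most $(u'-u)/x$ to $\Theta(u)$.

In case (ii), we have $u\le F(x)\le u'$, and the same reasoning gives $T(x)\le t'+(u'-F(x))/x$. By Fact 1,
$$r(x)\le F(x)+(1+x)\left(t'+\frac{u'-F(x)}x\right).$$
The right side is decreasing in $F(x)$, so we may replace $F(x)$ by $u$. ◀

A *ladder* for a target ratio $\rho$ consists of buying times $1\ge x_0>\dots>x_m>0$, positive numbers $t_j$, and levels $u_j\in[0,1)$ that satisfy
$$t_j=(1+x_{j-1}-x_j)\,t_{j-1},\qquad u_j=\rho-(1+x_j)\,t_j .$$
These two equations imply
$$u_{j-1}-u_j=x_j\,(t_j-t_{j-1})>0. \tag{3}$$

▶ **Lemma 5.** *Given a ladder for $\rho$, let $y_j$ be the answer at level $u_j$. Suppose that one of the following holds:*

- (A) *$x_0=1$ and $t_0=\rho-1$;*
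- (B) *$y_0>x_0$ and $\Theta(u_0)\le t_0$.*

*If $j$ is the smallest index with $y_j\le x_j$, then $r(x_j)\le\rho$.*

**Proof.** Under (A), we have $t_0=1-u_0$. Apply Lemma 4 with $x=1$, $u=u_0$, $u'=1$ and $t'=0$. If $j=0$, part (ii) gives the claim. If $j>0$, part (i) gives (B).

Under (B), equation (3) and Lemma 4(i) show by induction that $\Theta(u_i)\le t_i$ for all $i<j$. Also $F(x_j)\le u_{j-1}$, because $x_j<x_{j-1}<y_{j-1}$. Lemma 4(ii) now gives $r(x_j)\le u_j+(1+x_j)t_j=\rho$. ◀

### 3.1 An optimal non-adaptive algorithm

Let $n=q+1$. For $j=0,\dots,q$, define
$$x_j=1-\frac jn,\qquad t_j=(\rho_q-1)\left(1+\frac1n\right)^j,\qquad u_j=\rho_q-(1+x_j)\,t_j .$$
We have $u_0=2-\rho_q<1$ and $u_q=\rho_q-(\rho_q-1)(1+1/n)^n=0$. By (3), the levels decrease, so this is a ladder for $\rho_q$. The algorithm is as follows.

- Query the levels $u_0,\dots,u_{q-1}$. Let the answers be $y_0,\dots,y_{q-1}$, and put $y_q=0$.
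- Output $x_j$ for the smallest $j$ with $y_j\le x_j$.

For example, with one query the algorithm asks for the $1/5$-quantile. It buys at time $1$ if the answer is at most $1$, and at time $1/2$ otherwise.

**Proof of Theorem 2(a).** The index $j$ exists because $y_q=0$. Lemma 5(A) gives $r(x_j)\le\rho_q$.

It remains to estimate $\rho_q$. Put $z=1-n\ln(1+1/n)$ and $\theta=1/(1-e^{-z})$. Then $(1+1/n)^n=e(1-1/\theta)$, and therefore
$$\rho_q-c=\frac{2\gamma}{\theta-c}.$$
With $\delta=1/(2n+1)\le1/3$, the series for the logarithm gives
$$1-z=(1-\delta)\left(1+\frac{\delta^2}3+\frac{\delta^4}5+\cdots\right).$$
Hence $(1-\delta)(1+\delta^2/3)\le1-z\le1/(1+\delta)$. It follows that $\delta/(1+\delta)\le z\le\delta(1-2\delta/9)$, and so $2n+\frac{11}9\le 1/z\le2n+2$.

The standard inequalities $\frac1z+\frac12\le\theta\le\frac1z+1$ now give $2n+\frac{31}{18}\le\theta\le2n+3$. Since $1<c<\frac{31}{18}$, we obtain $2n<\theta-c<2n+2$, as required. ◀

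### 3.2 A better constant with two rounds

Let $N=\lfloor(q-1)/2\rfloor$ be large. Put $a=2/5$, $L=1-a$ and $h=L/(2N)$, and let $x_j=1-jh$ for $0\le j\le2N$. Thus $x_{2N}=a$. Define $\sigma$, $b$, $\Lambda$ and $\rho$, in this order, by
$$
\sigma=\sum_{j=2,4,\dots,2N}\frac{h^2(1+h)^{j-2-2N}}{x_j},\qquad 1+b=\frac{1+a}{1+\sigma},
$$
$$
e^{\Lambda}=(1+h)^{2N}(1+\sigma)\left(1+\frac bN\right)^N,\qquad \rho=\frac1{1-e^{-\Lambda}} .
$$
Since $\sigma=O(1/N)$, we have $0<b<a$ for large $N$. We use two ladders for $\rho$.

The *upper ladder* has the buying times $x_0,\dots,x_{2N}$, with $t_j=(\rho-1)(1+h)^j$ and levels $u_j=\rho-(1+x_j)t_j$.

The *lower ladder* has, for $0\le j\le N-1$,
$$x_j'=b\left(1-\frac jN\right),\qquad t_j'=(1+\sigma)\,t_{2N}\left(1+\frac bN\right)^j,\qquad u_j'=\rho-(1+x_j')\,t_j' .$$

The definition of $b$ gives $u_0'=u_{2N}$. The definition of $\rho$ gives $u'_{N-1}=\rho-(\rho-1)e^\Lambda=0$. By (3), all the levels therefore lie in $[0,2-\rho]\subset[0,1)$. The algorithm is as follows.

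- In the first round, query $u_j$ for all even $j$.
- If $y_j\le x_j$ for some even $j$, query $u_j$ for all odd $j$. Output $x_j$ for the smallest $j$ with $y_j\le x_j$.
- Otherwise, query $u_1',\dots,u_{N-2}'$, obtaining answers $y'_j$. Put $y'_0=y_{2N}$ and $y'_{N-1}=0$. Output $x'_j$ for the smallest $j$ with $y'_j\le x'_j$.

**Proof of Theorem 2(b).** The algorithm asks at most $2N+1\le q$ queries. In the first case, its ratio is at most $\rho$ by Lemma 5(A).

In the second case, $y_j>x_j$ for every even $j$. Lemma 4(i) gives $\Theta(u_0)\le t_0$. Applying it to each pair of consecutive even levels, and then using (3), we get
$$
\Theta(u_{2N})\le t_0+\sum_{j=2,4,\dots,2N}\frac{u_{j-2}-u_j}{x_j}
=t_0+\sum_{j=2,4,\dots,2N}\left(t_j-t_{j-2}+\frac{h^2t_{j-2}}{x_j}\right)=(1+\sigma)\,t_{2N}=t_0'.
$$
Moreover, $y_0'>a>b=x_0'$. So Lemma 5(B) applies to the lower ladder, and the ratio is again at most $\rho$.

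To estimate $\rho$, let $J=\int_a^1\frac ax\,e^{a-x}dx$. Viewing $\sigma$ as a Riemann sum with step $2h$ gives $a\sigma=hJ/2+O(N^{-2})$. Also $b=a-(1+a)\sigma+O(N^{-2})$. Therefore
$$
\Lambda=\left(L-\frac{L^2}{4N}\right)+\sigma+\left(b-\frac{a^2}{2N}\right)+O(N^{-2})
=1-\frac{L^2+LJ+2a^2}{4N}+O(N^{-2}).
$$
The derivative of $1/(1-e^{-\Lambda})$ at $\Lambda=1$ is $-2\gamma$, and $2N=q-O(1)$. Hence
$$\rho=c+(0.68+0.6J)\frac{\gamma}{q}+O(q^{-2}).$$
The integrand of $J$ is convex, so the trapezoid rule with nodes $0.4,\,0.6,\,0.8,\,1$ overestimates the integral. This gives $J\le0.2\,(0.5+0.546+0.336+0.110)<0.3$. Thus $0.68+0.6J<0.86$. ◀

### 3.3 Competing with the best strategy for the distribution

Fix $n\ge2$. The algorithm below discards any level outside $(0,1)$.

- In the first round, query the levels $i/n$ and $1-(i/n)^2$ for $i=1,\dots,n-1$. Let $y_i$ be the answer at level $i/n$, and let $y_0=0$. Compute
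$$\alpha=\max_{0\le i<n}\left(\frac in-2y_i^2\right).$$
- In the second round, query the levels $\alpha+j/n^2$ for $j=-1,0,\dots,n$, and the levels $\alpha+1/n+(j/n)^3$ for $j=1,\dots,n$.
- The answers from both rounds cut $[0,\infty)$ into *cells* $[y,y')$ of known masses. Output a $\hat k\ge1/n$ that minimizes
$$\hat r(k)=\sum_{\text{cells }I}\Pr[X\in I]\,\sup_{x\in I}R_k(x).$$

This uses at most $4n$ queries. The function $\hat r$ is right-continuous, jumps only downwards, and tends to infinity. It consists of $O(n)$ pieces, each a linear combination of $1$, $k$ and $1/k$. So its minimum is attained and can be computed piece by piece. Clearly $r\le\hat r$.

We compare $\hat k$ with the following buying time. Let $K=\max\{1,y_{n-1}\}$, and let $k^*$ minimize the continuous function $r$ over $[1/n,K]$. Note that $T(k^*)\le r(k^*)\le r(1)\le2$.

▶ **Lemma 6.** $r(k^*)\le\inf_kr(k)+2/n$.

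**Proof.** We use Fact 1. If $k>K$, then $r(K)\le r(k)+T(K)$, and $T(K)=1-F(K)\le1/n$. If $k<1/n$, then $r(1/n)\le r(k)+T(k)/n$. Here we may assume $r(k)\le2$, and hence $T(k)\le2$. ◀

Let $\mu(x)$ denote the mass of the cell containing $x$. The first round ensures $\mu(x)\le1/n$ everywhere. The next lemma shows that the cells are much lighter where it matters.

▶ **Lemma 7.** *If $k^*\le x\le1$, then $\mu(x)\le n^{-2}+10x^{4/3}/n$.*

**Proof.** We first show that
$$\alpha\le F(x)\le\alpha+\frac1n+2x^2. \tag{4}$$

For the upper bound, take the largest $i<n$ with $y_i\le x$. Then $F(x)\le(i+1)/n\le\alpha+2y_i^2+1/n$.

For the lower bound, let $y\in[k^*,1]$. Since $r(k^*)\le r(y)$, Fact 1 gives
$$F(y)-F(k^*)\le y\,\big(T(k^*)-T(y)\big)\le y\int_{k^*}^yT(t)\,dt\le2y^2 .$$
The resulting inequality $F(y)-2y^2\le F(k^*)$ is trivial for $y<k^*$ and for $y>1$, so it holds for all $y\ge0$. Applying it to each $y_i$ gives $\alpha\le F(k^*)\le F(x)$. This proves (4).

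Now let the cell of $x$ lie between the consecutive levels $v<v'$, counting $0$ and $1$ as levels. Then $v\le F(x)\le v'$. By (4), we have $v'\ge\alpha$, and hence $v\ge\alpha-n^{-2}$. If $v<\alpha+1/n$, the second round ensures $v'-v\le n^{-2}$.

Otherwise, write $v=\alpha+1/n+d$. Then $0\le d<1$, and $d\le2x^2$ by (4). With $j=\lfloor nd^{1/3}\rfloor$, we obtain
$$v'-v\le\frac{(j+1)^3-j^3}{n^3}\le\frac{1+6j^2}{n^3}\le\frac1{n^3}+\frac{6d^{2/3}}n\le\frac1{n^2}+\frac{10x^{4/3}}n .\qquad◀$$

**Proof of Theorem 3.** We have $r(\hat k)\le\hat r(\hat k)\le\hat r(k^*)$. By Lemma 6, it suffices to show that $E:=\hat r(k^*)-r(k^*)$ is at most $73/n$. Each cell contributes to $E$ at most its mass times the total variation of $R_{k^*}$ on it. There are two cases.

First, suppose $k^*\le1$. The function $R_{k^*}$ jumps by $1/k^*$ at $k^*$. Its derivative on $(k^*,1)$ has absolute value at most $2/x^2$, and it is constant elsewhere. By Lemma 7 and $k^*\ge1/n$,
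$$E\le\frac{\mu(k^*)}{k^*}+2\int_{k^*}^1\frac{\mu(x)}{x^2}\,dx\le\frac{11}n+2\left(\frac1n+\frac{30}n\right)=\frac{73}n .$$

Next, suppose $k^*>1$. The function $R_{k^*}$ has slope $1$ on $(1,k^*)$, jumps by $1$ at $k^*$, and is constant elsewhere. Hence
$$E\le\frac1n+\int_1^{k^*}\mu(x)\,dx.$$
For $1\le x\le k^*$, we have $T(x)=1-F(x)\ge1/n$, because $k^*\le K=y_{n-1}$. The cell of $x$ lies between the levels $1-((j+1)/n)^2$ and $1-(j/n)^2$ for some $0\le j<n$. For this $j$ we have $j/n\le\sqrt{T(x)}$, and so
$$\mu(x)\le\frac{2j+1}{n^2}\le\frac{3\sqrt{T(x)}}n .$$

Put $H(x)=\int_x^{k^*}T(t)\,dt$. By Fact 1, the inequality $r(k^*)\le r(x)$ implies $H(x)\le T(x)=-H'(x)$ on $[1,k^*]$. Since $H(1)\le T(1)\le1$, we get $H(x)\le e^{1-x}$. Applying Cauchy–Schwarz on each unit interval,
$$\int_1^{k^*}\sqrt{T(x)}\,dx\le\sum_{1\le m<k^*}\sqrt{H(m)}\le\frac1{1-e^{-1/2}}<3,$$
where $m$ ranges over integers. Thus $E\le10/n$ in this case. ◀

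## 4 Conclusion and Future Work

A deterministic ski-rental algorithm needs $\Theta(1/\varepsilon)$ quantile queries to achieve expected competitive ratio $\frac e{e-1}+\varepsilon$. For non-adaptive queries, the optimal ratio is now known for every budget. A second round improves the leading constant. It also allows the algorithm to compete with the best strategy for each distribution, still with $O(1/\varepsilon)$ queries.

The main remaining question is the exact adaptive constant, which we have placed between $0.58\gamma$ and $0.86\gamma$. We do not know whether a bounded number of rounds attains it. It would also be interesting to find analogues of ladders for other rent-or-buy problems, such as multislope ski rental and TCP acknowledgement.
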